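# Winner-Take-All networks attain the Shannon capacity of the symmetric channel

Claude

*Autonomous unpublished manuscript*

**Abstract**

A symmetric neural network corrects errors by descending an energy function. In this paper, the largest exponential rate at which a Winner-Take-All (WTA) network can store patterns and recall them from symmetric noise is determined, for patterns chosen by the designer. Let a network have $m$ columns of $n$ neurons, with $n\ge2$ fixed, and let each winner be replaced independently, with probability $p<1-1/n$, by a uniformly chosen other neuron of its column. For every rate $R$ below the Shannon capacity of this channel and all large $m$, we construct a symmetric network with $2^{Rm}$ memories. It has bounded degree, bounded integer weights and no self-feedback, and all its columns are exposed to the noise. Except with exponentially small probability, a corrupted memory is restored exactly, under every sequential update order, within $O(\log m)$ iterations. The same network works at all lower noise levels and corrects a small constant fraction of arbitrary errors. No higher rate is possible. For $n=2$, the result says that Hopfield networks attain the capacity of the binary symmetric channel.

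*Keywords:* Automata network; Winner-Take-All; Associative memory; Hopfield network; Shannon capacity

## 1. Introduction

An associative memory is a dynamical system which restores a stored pattern from a corrupted copy. Since the work of Hopfield [8], the standard model has been a network with symmetric connections, whose memories are local minimizers of a quadratic energy. Two quantities measure such a network: how many memories it has, and how much noise it removes. Xu, Jin, Leung, Leung and Wong [18] introduced the WTA-type networks, in which the neurons of each column compete for a single active position. They developed the convergence theory of these networks, and left their capacity and error-correcting capability for later study.

When the patterns are arbitrary or random, a Hopfield network of $m$ neurons stores only $O(m)$ of them [1,10]. Far more can be stored when the patterns are designed together with the network. The memories then form an error-correcting code and the network is its decoder, so Shannon's theorem [14] limits their number. It is natural to expect the true limit to be lower. The decoder may use only symmetric pairwise interactions, it must lower the energy at every step, and it has no working space that the noise cannot reach.

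Several approaches have been taken to this problem. Sourlas [16] and Bruck and Blaum [3] expressed decoding as energy minimization, but in general with interactions of higher order and with the global minimizer as the output. Hillar and Tran [7] constructed Hopfield networks with $2^{\Theta(\sqrt m)}$ memories which tolerate noise levels close to $1/2$, at a rate tending to zero. The closest work is that of Chaudhuri and Fiete [4], who used expander codes and a layer of constraint neurons to obtain a positive rate while correcting a small constant fraction of errors. Another recent architecture has capacity exponential in its number of hidden neurons [13]. To our knowledge, no symmetric pairwise network has been shown to approach the Shannon limit at a fixed positive noise level where that limit is nonzero.

In this paper we show that the restrictions of the model cost nothing in rate. Let logarithms be to base 2, and put

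$$H(p)=-p\log p-(1-p)\log(1-p)+p\log(n-1),\qquad C(p)=\log n-H(p).$$

For fixed $n\ge2$, $0<p<1-1/n$ and $0<R<C(p)$, we construct sequential WTA-type networks with at least $2^{Rm}$ designed memories. Each memory is recalled exactly, with high probability, from symmetric noise of any level up to $p$. The precise statement is Theorem 4. The constants depend on $n,p,R$ and are very large, so the result settles what the model can do and is not a practical design.

The construction borrows several known ideas. A short random code is combined with a sparse outer code, following Forney [5], Sipser and Spielman [15], and Barg and Zémor [2]. The balanced words are the standard example of a large set of minimizers of a quadratic function [17]. Clock-driven computation in symmetric networks is due to Orponen [12], and the use of weak connections to make a strong neuron wait appears in lower bounds for local search [9,11]. Rewriting all words that match a broadcast key comes from content-addressable processing [6]. The main new task is to make these devices work when the clock is itself corrupted and an adversary chooses the update order.

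Section 2 defines the networks. Section 3 analyzes their dynamics. Section 4 specifies the parameters and proves the capacity theorem.

## 2. The WTA-type associative memories

### 2.1. Moves, basins and noise

We label the neurons of a column by $0,\dots,n-1$ and identify a state with its word of winners $x\in\{0,\dots,n-1\}^m$. Distances are Hamming distances. Consider an energy

$$E(x)=\sum_i\phi_i(x_i)+\sum_{i<j}\phi_{ij}(x_i,x_j).\tag{1}$$

It is the energy of the sequential network $\mathcal N_1=(W,T,WTA_c,S)$ of [18] with thresholds $t_{a,i}=\phi_i(a)$, symmetric weights $w_{a,i;b,j}=-\phi_{ij}(a,b)$, and zero weights inside each column. Such a network is *complete* in the terminology of [18]. An update of a column selects a value minimizing $E$, and the old winner is kept if it is a minimizer. For $n=2$ this is the asynchronous Hopfield network with zero diagonal.

A *move* is any change of one column which strictly lowers $E$. An *iteration* is a period in which every column is updated at least once.

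**Definition 1.** A state $x$ is in the *basin* of $\xi$ if every maximal sequence of moves from $x$ ends at $\xi$.

**Definition 2.** A *$q$-noisy copy* of a word is obtained by changing each entry independently, with probability $q$, to a uniformly chosen different value.

The columns of our network are of three kinds: data columns, control columns, and a bounded number of spare columns which bring the total to $m$.

### 2.2. Cells and checks

The data columns are divided into $N$ *cells* of $\ell=nh$ columns each. For a cell holding $(x_1,\dots,x_\ell)$, define its *bits* and its *excesses* by

$$x_i^s=\mathbf 1[x_i\ge s],\qquad a_s=\sum_{i=1}^{\ell}x_i^s-(n-s)h\quad(1\le s<n),\qquad a=\sum_s a_s .$$

The cell is *balanced* if all $a_s=0$, that is, if each value occurs $h$ times. It is *nearly balanced* if all $a_s\in\{0,1\}$.

We fix a code $\mathcal C$ of balanced words of length $\ell$, and let $\psi(u)$ be a codeword nearest to $u$.

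For each of the $(n-1)\ell$ bit positions, we fix eight partitions of the set of cells into parts of size $\Delta$. There are thus $L=8(n-1)\ell$ partitions. A part determines a *check* $P$, consisting of the bits at that position in its $\Delta$ cells. Given integers $\theta_P$, let

$$Q=\sum_P\Big(\sum_{\beta\in P}\beta-\theta_P\Big)^2 .$$

**Definition 3.** A *memory* is a state in which each cell holds a codeword, $Q=0$, and all control and spare columns have value $0$.

### 2.3. Modules

A control column represents one bit, which is *on* if the value of the column is nonzero. The cells are grouped into *modules* of bounded size. A module has the following control bits.

(i) Each cell has $2n+2$ *flags*: $y_s,y_s'$ for $1\le s<n$, and $z_1,z_1',z_2,z_2'$. The flags $z_k$ and $z_k'$ are called partners.

(ii) There is a *clock*, with bits $b_t,c_t$ for $1\le t\le\tau$. We put $c_0=0$ and $\pi_t=c_t-c_{t-1}$.

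(iii) There are $r$ *springs*, each a pair of bits $(g_j,d_j)$.

Let

$$D=\sum_jd_j,\qquad U=\sum_t(2-b_t-c_t)+\sum_{\text{flags }f}f .$$

Thus $U=0$ means that the whole clock is on and all flags are off.

**Definition 4.** A module is *at rest* if all its control bits are off. It is *primed* if at least two of its springs equal $(1,1)$. It is *in stage $t$* if $D=0$, $c_1=\dots=c_{t-1}=0$ and $c_t=\dots=c_\tau=1$.

In stage $t$ we have $\pi_t=1$, and all other $\pi_{t'}$ vanish. Each stage has a mode $\mu_t(f)\in\{0,1,2\}$ for every flag, a key word $u_t$, a target word $v_t$, and a test $Z_t$. The test is a sum of one term for each cell of the module. There are five kinds of stages, listed in Table 1. Unspecified modes and words are zero.

**Table 1.** The stages

| Stage | Nonzero modes | Word | Term of $Z_t$ |
|---|---|---|---|
| Balance($s$) | $1$ for $y_s,y_s'$ | | $2-y_s-y_s'$ |
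| Clear | | | $a+{}$sum of the cell's flags |
| Compare($u$) | $1$ for the four $z$-flags | $u_t=u$ | $2-z_1-z_1'-z_2-z_2'$ |
| Raise($v$) | $2$ for the four $z$-flags | $v_t=v$ | $z_1+z_2-1-a$ |
| Lower($v$) | $2$ for the four $z$-flags | $v_t=v$ | $a$ |

Any balanced word can be turned into any other by repeatedly exchanging two entries with consecutive values. Indeed, if the entries are regarded as labeled tokens, these transpositions form a connected graph and hence generate all permutations. An exchange of values $s-1$ and $s$ is made in two steps: the first entry is raised by one, and then the second is lowered by one. We represent it by a Raise stage followed by a Lower stage, whose targets are the words obtained after the respective steps.

The sequence of stages, called the *program*, begins with Balance(1), …, Balance($n-1$), Clear. Then, for each balanced $u\notin\mathcal C$ in turn, it contains Compare($u$), the Raise and Lower stages of a sequence of exchanges from $u$ to $\psi(u)$, and Clear. Its length $\tau$ does not depend on the number of cells or springs.

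Finally, each flag $f$ has a *sensor* $S_f$. With $\operatorname{val}(x)=\sum_in^{i-1}x_i$ and $G=\operatorname{val}(x)-\sum_t\pi_t\operatorname{val}(u_t)$, the sensors of a cell holding $x$ are

$$S_{y_s}=2a_s+1,\quad S_{y_s'}=3-2a_s,\quad S_{z_1}=-S_{z_1'}=1+2G,\quad S_{z_2}=-S_{z_2'}=1-2G .$$

### 2.4. The energy function

A cell and a module are *near* each other if the cell belongs to the module or shares a check with one of its cells. We define the following functions, where $E_2,\dots,E_{11}$ are written for one module and are summed over all modules:

$$
\begin{aligned}
E_{1,s}&=\sum_{\text{all cells}}a_s(a_s-1)\qquad(1\le s<n),\\
E_2&=\sum_j(g_j+d_j-g_jd_j),\\
E_3&=2D-D^2,\\
E_4&=D\Big(U+\sum_{\text{cells}}a\Big),\\
E_5&=\sum_t4^{\tau-t}\{c_t+b_t(2-2c_t-3c_{t-1})\},\\
E_6&=\sum_f f\Big(1-\sum_t\pi_t\mu_t(f)\Big)+2\sum_{\text{cells}}(z_1z_1'+z_2z_2'),\\
E_7&=\sum_{\text{cells}}\Big\{-3(z_1+z_2)a+\sum_t\pi_t\sum_{i,s}\big(8-3(v_t)_i^s\big)x_i^s\Big\},\\
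E_8&=-\sum_f fS_f,\\
E_9&=\sum_tb_t(1-2Z_t),\\
E_{10}&=(1-2U)\sum_jg_j,\\
E_{11}&=(\text{sum of the control bits})\sum_{\text{near cells}}a,\\
E_{12}&=Q+(\text{number of nonzero spare columns}).
\end{aligned}
$$

Each is an integer function of the form (1). Choose an integer $\Lambda$ such that a change of one column alters each of them by at most $\Lambda-1$. The energy $E$ is their sum, weighted by consecutive decreasing powers of $\Lambda$ in the order $E_{1,1},\dots,E_{1,n-1},E_2,\dots,E_{12}$, the last weight being $1$. It follows that

> a change of one column is a move if and only if it lowers the first function in this list that it alters.

Since modules and checks have bounded size, each column interacts with a bounded number of others, and $\Lambda$, the weights and the thresholds are bounded independently of $m$.

**Remark 1.** The functions have the following roles. A column without self-feedback cannot hold its own value, so $E_{1,s}$ makes the columns of a cell hold one another. The computation needs a source of energy, and this is supplied by the noise, which primes the module. The springs then reset the corrupted clock, and the program replaces each cell by its nearest codeword. Once the nearby modules are at rest, $Q$ removes the remaining errors. The clock and the springs are shared by many cells, so they cost little rate.

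## 3. Theory of the networks

### 3.1. Feasibility

We first show that a module cannot get stuck before it is at rest, whatever its initial state.

A change of a data column is *free* if it alters no $E_{1,s}$. A move of a data column which is not free is *forced*. A cell is *frozen* at a given state if free changes lower $E$ when they lower a value, and raise $E$ when they raise a value. A balanced frozen cell has no move. Put $\kappa=n2^n$.

**Lemma 1.** *The following hold for every cell.*

(i) *If $a_1,\dots,a_{s-1}\in\{0,1\}$, then this remains true, and the distance from $a_s$ to $\{0,1\}$ never increases.*

(ii) *A cell which is not nearly balanced has a move.*

(iii) *Let the cell hold a nearly balanced word $x$, and let $v\ne x$ be balanced. Then some $x_i$ can be changed freely by one unit toward $v_i$. If $x$ is not balanced, some $x_i$ can be lowered freely.*

(iv) *Suppose the cell is frozen during some period, possibly empty. The number of its moves in that period, plus the number of its forced moves afterwards, is at most the value of $\kappa\sum_s|a_s|$ at the beginning of the period.*

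**Proof.** A change of one column alters each $a_s$ by at most one, and $a_s(a_s-1)$ is a strictly increasing function of the distance from $a_s$ to $\{0,1\}$. This gives (i).

For (ii), take the least $s$ with $a_s\notin\{0,1\}$. If $a_s>1$, lower an entry of value at least $s$ to $s-1$. If $a_s<0$, then at least $(n-s+1)h$ entries have value at least $s-1$, while fewer than $(n-s)h$ have value at least $s$. So some entry equals $s-1$, and we raise it to $s$. Either change lowers $E_{1,s}$ and leaves the earlier functions fixed.

For (iii), suppose first that $x$ is balanced. Then $x$ and $v$ have equal sums, so some $x_i<v_i$, and raising it by one is free. Otherwise take the largest $s$ with $a_s=1$. The value $s$ occurs $h+1$ times in $x$, so $x_i=s\ne v_i$ for some $i$. Lowering this entry by one is free, and so is raising it by one if $s<n-1$.

For (iv), let $\Phi=\sum_s2^{n-s}\operatorname{dist}(a_s,\{0,1\})$. A free move preserves $\Phi$. A forced move reduces the first distance that it alters, and hence lowers $\Phi$ by at least $2$. Therefore

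$$\Phi^*=n\Phi+|\{s:a_s=1\}|$$

decreases under forced moves and under free downward moves. The claim follows from $0\le\Phi\le\Phi^*\le\kappa\sum_s|a_s|$. □

We say that a control bit is *pushed on* if its being on gives the lower energy, all other columns being fixed, and *pushed off* in the opposite case. A cell is *tagged* if $z_1=z_2=1$.

**Lemma 2.** *The following rules hold in every module.*

(R1) *The bit $d_j$ is pushed on if $g_j=1$ and another $d$-bit is on. The bit $g_j$ is pushed on if $d_j=1$ and $U>0$. In all other cases they are pushed off.*

(R2) *If $D>0$, the clock bits are pushed on, the flags are pushed off, and the cells are frozen.*

(R3) *If $D=0$, then $c_t$ is pushed to the value of $b_t$. The bit $b_t$ is pushed on if $c_{t-1}=1$, and off if $c_{t-1}=c_t=0$. In the remaining case it is pushed on if $Z_t>0$, and off otherwise.*

(R4) *In stage $t$, a flag is pushed off if its mode is $0$ or its partner is on. Otherwise, a flag of mode $2$ is pushed on, and a flag of mode $1$ is pushed on or off according as $S_f>0$ or $S_f<0$. For $z_1,z_2$ the last assertion assumes $a=0$.*

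(R5) *In stage $t$, switching on a data bit changes $E_7$ by $-1$ if the cell is tagged and the bit is on in $v_t$, and by at least $2$ otherwise. In particular, all cells are frozen except possibly the tagged cells in a Raise or Lower stage.*

(R6) *If $D=0$ and all $c_t=0$, the flags are pushed off.*

**Proof.** Switching on $d_j$ changes $E_2$ by $1-g_j$ and $E_3$ by $1-2\sum_{k\ne j}d_k$. Switching on $g_j$ changes $E_2$ by $1-d_j$, leaves $E_3,\dots,E_9$ fixed, and changes $E_{10}$ by $1-2U$. This proves (R1). Rule (R2) is read from $E_4$.

Let $D=0$. Switching on $c_t$ changes $E_5$ by $4^{\tau-t}(1-2b_t-\tfrac34b_{t+1})$, where $b_{\tau+1}=0$. Switching on $b_t$ changes $E_5$ by $4^{\tau-t}(2-2c_t-3c_{t-1})$. When the latter vanishes, the next function involving $b_t$ is $E_9$. This proves (R3).

In stage $t$, switching on a flag changes $E_6$ by $1-\mu_t(f)$, plus $2$ if its partner is on. It changes $E_7$ by $-3a$ for $z_1,z_2$ and by zero for the other flags. It changes $E_8$ by the odd number $-S_f$. This proves (R4), and the same calculation with all $\pi_t=0$ proves (R6).

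For (R5), the change of $E_7$ is $8-3(v_t)_i^s-3(z_1+z_2)$, and $E_2,\dots,E_6$ do not depend on the data when $D=0$. □

**Theorem 1.** *A module at rest remains at rest. A module which is not at rest contains a column that has a move, whatever the state of the other modules.*

**Proof.** The first assertion follows from (R1), (R3) and (R6).

Suppose that no column of the module has a move. If $D>0$, then $U=0$ by (R2). By (R1), all $g_j$ and then all $d_j$ are off, a contradiction. Hence $D=0$, and all $g_j$ are off.

By (R3), $b_t=c_t$ for every $t$, and $c_{t-1}=1$ implies $c_t=1$. If all $c_t=0$, the module is at rest by (R6). Otherwise it is in some stage $t$ with $b_t=1$, so that $Z_t>0$. We obtain a contradiction by showing that every cell contributes at most zero to $Z_t$.

By Lemma 1(ii) and (iii), all cells are nearly balanced, and all frozen cells are balanced. Thus in a Balance, Clear or Compare stage all cells are balanced. By (R4), both $y_s,y_s'$ are on in Balance($s$), all flags are off in Clear, and each pair of partners has a flag on in Compare. This settles these three cases.

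In a Raise or Lower stage, an untagged cell is balanced and contributes at most zero. In Lower($v$), the word $v$ is balanced, so a tagged cell equals $v$ by Lemma 1(iii) and (R5). In Raise($v$), the sum of $v$ exceeds that of a balanced word. A balanced tagged cell would therefore have an entry $x_i<v_i$, and raising it by one would be a move. Hence a tagged cell has $a\ge1$ and contributes at most zero. □

### 3.2. Reliability

**Definition 5.** A word $y$ of length $\ell$ is *decodable to* a codeword $w$ if $\psi(u)=w$ for every balanced $u$ within distance $\kappa\sum_s|a_s(y)|$ of $y$.

**Theorem 2.** *Suppose that a module is initially primed and that one of its cells initially holds a word decodable to $w$. Under every sequence of moves of the network, this cell holds $w$ when the module first comes to rest.*

**Proof.** By (R1), two springs equal to $(1,1)$ remain so until $U$ first vanishes. By (R2), $U$ then stays zero as long as $D>0$. Thus, when $D$ first vanishes, the whole clock is on and all flags are off. The cells have been frozen up to this time. By (R1), $D$ remains zero afterwards.

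By (R3), the module now passes through the stages in order. During stage $t$, the only clock bits that can change are $b_t$ and $c_t$. The stage begins with $b_t=1$, and it can end only after $b_t$ has been switched off. Hence $Z_t\le0$ holds at some moment of each completed stage. We examine what this implies.

*Balance($s$).* By induction, $a_1,\dots,a_{s-1}\in\{0,1\}$ in every cell. The flags $y_s,y_s'$ start off. The first can be switched on only when $a_s\ge0$, and the second only when $a_s\le1$. By Lemma 1(i), once both are on, $a_s\in\{0,1\}$ permanently. The test requires this in every cell.

*Clear.* All cells are nearly balanced, so the test requires that they are balanced and that all flags are off. Both properties persist for the rest of the stage.

The cells are frozen from the beginning through the first Clear stage. By Lemma 1(iv), the given cell then holds a balanced word $u$ with $\psi(u)=w$.

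*Compare($u$).* The cells are balanced and frozen, and the flags start off. In each pair of partners, only the flag with positive sensor can be switched on, and it then stays on. The test requires that this has happened in every pair. Consequently the cells equal to $u$ are tagged, and every other cell has $z_1+z_2=1$.

*Raise($v$) and Lower($v$).* By (R4), the $z$-flags keep their values. Untagged cells are balanced and frozen, and contribute zero to the test. By induction, each tagged cell starts one unit away from $v$ in a single column, and the change to $v$ is free and lowers $E_7$.

A tagged cell has no other move. Changing another column, or changing this column away from $v$, raises some $E_{1,s}$ or is free and raises $E_7$. Overshooting in a Raise stage changes $E_7$ by at least $-1+2>0$. Overshooting in a Lower stage makes an excess negative. Similarly, a tagged cell equal to $v$ has no move. The test counts the tagged cells which have not reached $v$, so all of them reach it.

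Thus the part of the program belonging to $u$ replaces $u$ by $\psi(u)$ and leaves all other cells unchanged. Since no key of a Compare stage is a codeword, the given cell holds $w$ after the last stage. At that time only $g$-bits can be on. As long as one of them is on, $E_{11}$ keeps the cell frozen. This completes the proof. □

### 3.3. Iteration bounds

To remove the errors left by the modules, we need checks which overlap very little on small sets of cells.

**Lemma 3.** *Let $\Delta$ divide $N$ and put $\delta=(12L\Delta)^{-3}$. The $L$ partitions can be chosen so that every set $F$ of at most $\delta N$ cells satisfies*

$$\sum_{\text{parts }A}\max(|A\cap F|-1,0)\le\tfrac32|F| .\tag{2}$$

**Proof.** Choose the partitions independently and uniformly. Let $|F|=k$, and reveal the places of its cells in the partitions one by one. At each of the $Lk$ steps, the conditional probability of entering a part already met is at most $k\Delta/N$. The left side of (2) counts these events. With $j=\lceil3k/2\rceil$, it exceeds $3k/2$ with probability at most

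$$\binom{Lk}{j}(k\Delta/N)^j\le(eL\Delta k/N)^{3k/2}.$$

There are at most $(eN/k)^k$ sets of size $k$. For $k\le\delta N$, the product of these bounds is at most $3^{-k}$, and $\sum_{k\ge1}3^{-k}<1$. □

We fix such partitions. Let $\xi$ be a memory, and let $F$ be a set of cells in which the current state differs from $\xi$. Give each wrong bit in these cells the sign $\epsilon=\pm1$ of its difference from $\xi$. For a check $P$, let $t_P$ be the number of these bits in $P$, and let $\sigma_P$ be the sum of their signs. Put

$$Q_F=\sum_P\sigma_P^2 .$$

This is the value that $Q$ would have if all cells outside $F$ were correct. A wrong bit of $F$ is *blocked* if correcting it alone does not lower $Q_F$.

**Lemma 4.** *If $|F|\le\delta N$, then $Q_F\ge|F|$, and at least $|F|/4$ cells of $F$ contain no blocked bit.*

**Proof.** By (2), $\sum_P\max(t_P-1,0)\le3|F|/2$. Also $\sum_Pt_P\ge8|F|$. Hence at least $8|F|-3|F|$ checks have $t_P=1$, which proves the first assertion.

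Correcting a bit of sign $\epsilon$ changes $Q_F$ by $8-2\sum_P\epsilon\sigma_P$, the sum being over its eight checks. Thus a blocked bit has either a check with $\epsilon\sigma_P<0$, or four checks with $\sigma_P=0$. In the first case, charge $1$ to one such check. In the second, charge $1/4$ to each of four such checks.

A check with $\sigma_P\ne0$ is charged only by bits of the minority sign, so it receives at most $(t_P-1)/2$. A charged check with $\sigma_P=0$ has $t_P\ge2$, and receives at most $t_P/4\le(t_P-1)/2$. Therefore there are at most $3|F|/4$ blocked bits. □

Given a memory $\xi$ and an initial state, call a cell *safe* if either its whole module agrees with $\xi$, or its module is primed and its word is decodable to the corresponding codeword of $\xi$. Put

$$K=(1+\kappa n\ell)L\Delta^2,\qquad\alpha=\frac{\delta}{2K}.\tag{3}$$

**Theorem 3.** *Let the modules have bounded size and let $N$ be sufficiently large. An initial state with at most $\alpha N$ unsafe cells is in the basin of $\xi$, and the network reaches $\xi$ from it within $O(\log m)$ iterations.*

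**Proof.** At any time, let $F$ be the set of cells which differ from $\xi$ and belong to modules at rest. We first show that $F$ stays small.

Call a cell *released* if all modules near it are at rest. By Theorem 1, a released cell remains released. Once its own module is at rest, a cell has no effect on $E_2,\dots,E_{10}$. It is then frozen by $E_{11}$ until it is released. A free move of a released cell lowers $Q$. It lowers $Q_F$ by the same amount, because all cells sharing a check with it belong to modules at rest.

Consequently $Q_F$ can increase only when a module comes to rest, or when a cell in a module at rest makes a frozen or forced move. We regard the modules initially at rest as coming to rest at time zero.

A safe cell is correct when its module comes to rest, by definition or by Theorem 2. By Lemma 1(iv), it makes no frozen or forced move afterwards. An unsafe cell makes at most $\kappa n\ell$ such moves. Each of them, and the first inclusion of the cell in $F$, increases $Q_F$ by at most $L\Delta^2$. Hence at all times

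$$Q_F\le K\alpha N=\delta N/2 .$$

Initially $|F|\le\alpha N\le\delta N/2$. One move adds at most one module to $F$, hence at most $\delta N/2$ cells when $N$ is large. So Lemma 4 applies after every move, and induction gives $|F|\le Q_F\le\delta N/2$ throughout.

Next consider any state $x$ that is reached. Let $M(x)$ be the number of columns having a move, and let $\nu$ be the number of modules not at rest. By Theorem 1, $M(x)\ge\nu$.

By Lemma 4, at least $|F|/4$ cells of $F$ have no blocked bit, and all but $O(\nu)$ of them are released. Each such released cell has a move. If it is not nearly balanced, this follows from Lemma 1(ii). Otherwise Lemma 1(iii) gives a free unit change toward $\xi$, which corrects one bit and lowers $Q$. Thus $M(x)\ge|F|/4-O(\nu)$. Every wrong spare column also has a move. Together these give

$$\operatorname{dist}(x,\xi)=O(M(x)).\tag{4}$$

Every sequence of moves is finite, and by (4) a maximal one ends at $\xi$. This proves the first assertion. It also shows that $E(x)-E(\xi)\ge1$ for every reached state $x\ne\xi$.

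Since degrees and weights are bounded, (4) gives $E(x)-E(\xi)=O(M(x))$. In an iteration beginning at $x$, each of the $M(x)$ columns either moves or has a neighbor that moves. The iteration therefore contains $\Omega(M(x))$ moves, each lowering $E$ by at least one. So $E(x)-E(\xi)$ shrinks by a constant factor in every iteration. Its initial value is $O(m)$, and the bound follows. □

**Remark 2.** The tolerance $\alpha$ depends on $n,\ell,\Delta$, but not on the sizes of the modules. For fixed $n$ and $\Delta$, (3) gives $\alpha=\Omega(\ell^{-5})$. Both facts are used below.

## 4. Application to recall from noise

### 4.1. Specification of the code

**Lemma 5.** *Let $0<p<1-1/n$ and $0<R_1<C(p)$. For every large $\ell$ divisible by $n$, there is a code $\mathcal C$ of at least $2^{R_1\ell}$ balanced words with the following property. Uniformly in $w\in\mathcal C$ and $q\in[0,p]$, a $q$-noisy copy of $w$ is decodable to $w$ with probability $1-2^{-\Omega(\ell)}$.*

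**Proof.** Choose $\varepsilon>0$ so that $\rho=p+3\varepsilon<1-1/n$ and $R_1+H(\rho)<\log n$. There are at least $n^\ell/(\ell+1)^n$ balanced words, and a ball of radius $\rho\ell$ contains at most $2^{H(\rho)\ell}$ words.

Draw $2\lceil2^{R_1\ell}\rceil$ balanced words independently and uniformly. For a drawn word $w$, let $\beta_j(w)$ be the fraction of the words at distance $j$ from $w$ which lie within $\rho\ell$ of another draw. Then

$$\mathbb E\sum_{j=0}^{\ell}\beta_j(w)\le2\lceil2^{R_1\ell}\rceil(\ell+1)^{n+1}2^{H(\rho)\ell}n^{-\ell}=2^{-\Omega(\ell)} .$$

For some outcome, at least half of the draws satisfy twice this bound. Let them form $\mathcal C$. They are distinct, since $\beta_0(w)<1$.

Let $y$ be a $q$-noisy copy of $w\in\mathcal C$. Given its distance from $w$, it is uniform on the corresponding sphere. So, with probability $1-2^{-\Omega(\ell)}$, it is farther than $\rho\ell$ from every other codeword.

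Since $w$ is balanced, each $a_s(y)$ has mean zero. By Hoeffding's inequality, with probability $1-2^{-\Omega(\ell)}$ we also have $\operatorname{dist}(y,w)\le(p+\varepsilon)\ell$ and $\kappa\sum_s|a_s(y)|\le\varepsilon\ell$. Every word within $\varepsilon\ell$ of such a $y$ is within $(p+2\varepsilon)\ell$ of $w$, and farther than that from the other codewords. Hence $y$ is decodable to $w$. □

### 4.2. The capacity of the networks

A module works if the noise is strong enough to prime it, or weak enough to miss it. Between these levels it may destroy its data. We overcome this by using many types of modules whose dangerous ranges of noise are disjoint.

**Theorem 4.** *Fix $n\ge2$, $0<p<1-1/n$ and $0<R<C(p)$. There are constants $c,A>0$ such that, for every sufficiently large $m$, there is a symmetric sequential WTA-type network with $m$ columns of $n$ neurons, and a set of at least $2^{Rm}$ stable states, called memories, with the following properties.*

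(i) *The weights inside each column are zero. All weights and thresholds are integers of absolute value at most $A$, and each column is connected to at most $A$ others.*

(ii) *For every memory $\xi$ and every $q\in[0,p]$, with probability at least $1-e^{-cm}$, all states within distance $cm$ of a $q$-noisy copy of $\xi$ are in the basin of $\xi$. In particular, all states within distance $cm$ of $\xi$ are in its basin.*

(iii) *From each state in (ii), under every update order, the network reaches $\xi$ within $A\log m$ iterations and $Am$ moves.*

**Proof.** We choose the parameters in order. Take $R<R_2<R_1<C(p)$, and then $\Delta$ with

$$8(n-1)\log(\Delta+1)/\Delta\le R_1-R_2 .$$

Take $\ell$ so large that $R_2\ell>R(\ell+2n+3)$, and that the failure probability in Lemma 5 is at most $\alpha/8$. The latter is possible by Remark 2. This fixes $\mathcal C$, the program, and $\tau$.

Let $J=\lceil8/\alpha\rceil$ and $q_1=p$. For $j=1,\dots,J$, define the modules of type $j$ as follows. Choose the number $r_j$ of springs so that a binomial variable with $r_j$ trials and success probability $q_j^2$ is at least $2$ with probability at least $1-\alpha/8$. Give the module $B_j=2r_j+2\tau$ cells. It then has exactly $m_j=(\ell+2n+3)B_j$ columns. Put

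$$q_{j+1}=\min\{q_j,\ \alpha/(8m_j)\}.$$

Let $N$ be the largest multiple of $\Delta JB_1\cdots B_J$ with $(\ell+2n+3)N\le m$. Assign $N/J$ cells to the modules of each type, and make the remaining $O(1)$ columns spare. Choose the checks by Lemma 3.

There are $|\mathcal C|^N$ assignments of codewords to cells, and at most $(\Delta+1)^{LN/\Delta}$ vectors of check sums. Let $(\theta_P)$ be a most frequent vector. The number of memories is then at least

$$|\mathcal C|^N(\Delta+1)^{-LN/\Delta}\ge2^{R_2\ell N}\ge2^{Rm}$$

for large $m$. Each memory is in its own basin by Theorem 3, and is therefore stable. Property (i) was verified in Section 2.

Now fix a memory $\xi$ and $q\in[0,p]$, and consider a module of type $j$ in a $q$-noisy copy. If $q\ge q_j$, its springs independently equal $(1,1)$ with probability $q^2\ge q_j^2$. So it is primed with probability at least $1-\alpha/8$, and each of its cells is unsafe with probability at most $\alpha/4$. If $q\le q_{j+1}$, the whole module agrees with $\xi$ with probability at least $1-\alpha/8$.

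The intervals $(q_{j+1},q_j)$ are disjoint, so at most one type falls under neither case. That type contains at most $\alpha N/8$ cells. The expected number of unsafe cells is therefore at most $3\alpha N/8$.

Different modules receive independent noise and have bounded size. By Hoeffding's inequality, the number of unsafe cells is at most $\alpha N/2$ with probability $1-e^{-\Omega(m)}$, uniformly in $\xi$ and $q$. Changing $cm$ further columns makes at most $cm\max_jB_j$ more cells unsafe, and this is at most $\alpha N/2$ for small $c$. Theorem 3 now gives (ii) and the bound on iterations. The last sentence of (ii) is the case $q=0$.

Finally, $E$ is integer valued and $|E|=O(m)$, so there are $O(m)$ moves. □

The matching upper bound is the usual converse to Shannon's theorem [14]. We include its proof for completeness.

**Theorem 5.** *Fix $n\ge2$ and $0<p<1-1/n$. Let $M_m$ be the largest number of states $\xi$ of a network with energy (1) such that a $p$-noisy copy of $\xi$ lies in the basin of $\xi$ with probability at least $1/2$. Then*

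$$\lim_{m\to\infty}\frac{\log M_m}{m}=\log n-H(p).$$

**Proof.** The lower bound follows from Theorem 4. For the upper bound, a $p$-noisy copy has fewer than $pm-m^{2/3}$ errors with probability $o(1)$. A given word with $j$ errors has probability $(p/(n-1))^j(1-p)^{m-j}$. This decreases with $j$, and is at most $2^{-H(p)m+o(m)}$ when $j\ge pm-m^{2/3}$. Each of the $M_m$ basins therefore has at least $2^{H(p)m-o(m)}$ elements. The basins are disjoint subsets of a set of size $n^m$, and the bound follows. □

**Remark 3.** For $n=2$, the optimal number of memories of a Hopfield network with $m$ neurons is thus $2^{(1-H(p)+o(1))m}$, where $H$ is the binary entropy function. For example, for large $m$ there is a Hopfield network with more than $2^{0.53m}$ memories, each recalled exactly with high probability after every neuron has been flipped with probability $0.1$.

**Remark 4.** The control columns have the same value in all memories, but they are not protected in any way. They are counted in $m$, they receive the same noise as the data, and they too are restored exactly.

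## 5. Conclusion

We have determined the exponential storage capacity of symmetric sequential WTA-type networks, including Hopfield networks, for designed patterns under symmetric noise. It equals the Shannon capacity. Every smaller rate is attained with bounded degree, bounded weights and logarithmically many iterations, under every update order.

The result does not concern the storage of prescribed patterns or the parallel update mode, and it does not exclude spurious stable states far from the memories. The guaranteed fraction of arbitrary errors is positive but small. The best rate for a prescribed fraction of arbitrary errors is not determined here, nor is it known whether networks of moderate size can come close to capacity.
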